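\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Q}{\mathfrak Q}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Recursive Stochastic Algorithms that Contract a Wasserstein Divergence but No Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Haskell analyze constant stepsize stochastic algorithms through contraction in a Wasserstein divergence, a transport cost that need not obey the triangle inequality. We ask whether this covers any Markov chain that a well chosen metric would not. It does, already for stochastic gradient descent (SGD) on an interval with two summands, and the change occurs exactly at stepsize $\eta=1/L$. For every strictly convex $L$-smooth objective in a fixed neighborhood of a quadratic, with $\eta<2/L$, SGD contracts a divergence with any prescribed coefficient. If $\eta\le 1/L$, it also contracts a continuous metric. If $\eta>1/L$, then for a Baire-typical objective it contracts no continuous metric, under any coupling. We also give an explicit reversible instance of SGD that contracts a divergence, has no spectral gap, and converges geometrically in no lower semicontinuous metric. In the other direction, a divergence can always be exchanged for a metric on totally disconnected state spaces and for variance reduced algorithms.
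\end{abstract}

\section{Introduction}\label{sec:intro}

A recursive stochastic algorithm (RSA) with a constant stepsize is a Markov chain. A standard way to prove that it stabilizes is to couple two runs and exhibit a distance between them that shrinks in expectation. The difficult step is to find the distance. Gupta and Haskell \cite{GH} eased this step by asking only for a \emph{divergence}, which need not satisfy the triangle inequality. They showed that contraction in the associated \emph{Wasserstein divergence}, together with a bounded orbit, gives geometric convergence in that divergence to an invariant distribution.

Every divergence tabulated in \cite{GH} is a metric or the square of a metric, and a chain that contracts the square of a metric also contracts the metric. These examples therefore do not show that the added generality is real. For one continuous map of a compact space and a continuous divergence it is not, by the classical converses of the Banach fixed point theorem \cite{Janos,Meyers}. This suggests the following question.
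\begin{quote}
\emph{If a Markov chain contracts some Wasserstein divergence, must it contract the Wasserstein distance of some metric?}
\end{quote}
The metric may be designed with full knowledge of the chain, and any coupling may be used. We show that the answer is no, even for one-dimensional convex SGD, and we identify broad situations in which it is yes.

\subsection{Prior Work}

Contraction of a metric is Ollivier's condition of positive coarse Ricci curvature \cite{Ollivier}. For strongly convex SGD with a small stepsize, the Euclidean metric works \cite{DDB}. Metrics adapted to other chains are constructed in \cite{HM,EM,QBG}, and recently for convex SGD with a flat minimum in \cite{ZMM}. Costs without the triangle inequality also appear, as distance-like functions, in the weak Harris theorem of Hairer, Mattingly, and Scheutzow \cite{HMS}. Hairer, Stuart, and Vollmer \cite{HSV} show that a reversible chain contracting such a cost has an $L^2$ spectral gap, provided that the bounded Lipschitz functions of the cost are dense. All of these results give sufficient conditions.

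The closest work concerns changes of metric for iterated function systems. Kameyama \cite{Kameyama} constructed a topologically contracting system whose maps are not all Banach contractions in any compatible metric. Banakh et al.\ \cite[Example 6.13]{Banakh} give an example on a Peano continuum. These theorems exclude contraction by \emph{every} map. Contraction on average is a weaker requirement, and Gelfert and Salcedo \cite{GS} give conditions under which a change of metric achieves it. Contraction of the transition kernel is weaker still, because the two runs need not use the same map. To our knowledge, no chain was known to contract a divergence and fail this last requirement for every metric.

It is also known that a typical nonexpansive map is contractive in the sense of Rakotch but is not a Banach contraction \cite{DM,RZ}. That statement concerns the given metric only. On a compact space, such a map becomes a Banach contraction after a change of metric.

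\subsection{Contributions}
\begin{enumerate}
\item We locate a sharp stepsize threshold for SGD with two-point gradient noise. A contracted continuous metric always exists in our class of objectives when $\eta\le1/L$, and typically does not when $1/L<\eta<2/L$. A contracted divergence exists on both sides (Theorem \ref{thm:threshold}). Thus Kameyama's phenomenon is typical in a natural class of pairs of interval maps, and it survives both averaging and optimal coupling.
\item We give an explicit reversible instance of SGD that contracts a divergence but converges geometrically in no lower semicontinuous metric (Theorem \ref{thm:reversible}). This excludes the discontinuous metrics of \cite{HM} too, and shows that the density hypothesis in \cite{HSV} cannot be removed.
\item We give three conditions under which a contracted divergence yields a contracted metric. For closed subsets of the line, the exchange is possible for all Feller chains exactly when the set is totally disconnected (Theorem \ref{thm:metrization}).
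\end{enumerate}

\subsection{Outline of the Paper}
Section \ref{sec:problem} fixes the definitions and Section \ref{sec:main} states the three theorems. Section \ref{sec:examples} constructs the optimization problems behind the negative results. Section \ref{sec:functional} develops the tools on divergences and metrics and proves the theorems. Section \ref{sec:open} lists what remains open.

\subsection{Notation}
We write $\wp(\cS)$ for the Borel probability measures on $\cS$, and abbreviate lower semicontinuous to lsc. The length of an interval $J$ is $|J|$, and its interior in $\R$ is $\inte J$. A subset of a complete metric space is \emph{residual} if it contains a countable intersection of dense open sets. Metrics take finite values. Their continuity or semicontinuity always refers to the given topology of the state space.

\section{Problem Formulation}\label{sec:problem}

\subsection{Wasserstein Divergence}
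Let $(\cS,\rho)$ be a metric space whose closed balls are compact.

\begin{defn}[\cite{GH}]
A \emph{divergence} is a symmetric lsc function $V:\cS\times\cS\to[0,\infty)$ that vanishes exactly on the diagonal and is inf-compact: for each compact $\mathcal K$ and each $q\ge0$ there is a compact $\mathcal L$ with $V\ge q$ on $(\cS\setminus\mathcal L)\times\mathcal K$.
\end{defn}

For any lsc cost $c\ge0$, let $W_c(\mu,\nu)$ be the infimum of $\int c\dd\xi$ over the couplings $\xi$ of $\mu$ and $\nu$. We use three standard facts \cite[Chapters 1 and 4]{Villani}. The function $W_c$ is jointly lsc under weak convergence. It is jointly convex, also under arbitrary mixtures. If $c$ is a pseudometric, then $W_c$ satisfies the triangle inequality, by the gluing lemma.

\subsection{Contraction of Kernels and of Random Operators}
Let $\Q$ be a Markov kernel on $\cS$, and let $\Q^n_s$ be the law at time $n$ of the chain started at $s$. The kernel is \emph{Feller} if $s\mapsto\Q_s$ is weakly continuous.

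\begin{defn}
The kernel $\Q$ \emph{contracts} an lsc cost $c$ with coefficient $\alpha\in(0,1)$ if
\begin{equation}\label{eq:contract}
W_c(\Q_s,\Q_{s'})\le\alpha\,c(s,s')\qquad\text{for all }s,s'\in\cS.
\end{equation}
Independent identically distributed random operators $\hat T_k$ \emph{surely contract} $c$ with coefficient $\alpha$ if every realization satisfies $c(\hat T_ks,\hat T_ks')\le\alpha\,c(s,s')$ for all $s,s'$.
\end{defn}

Sure contraction implies \eqref{eq:contract} for the kernel of $s_{k+1}=\hat T_k(s_k)$. By convexity, \eqref{eq:contract} is equivalent to $W_c(\mu\Q,\nu\Q)\le\alpha W_c(\mu,\nu)$ for all $\mu,\nu$, which is the contraction hypothesis of \cite{GH}. The bounded orbit hypothesis of \cite{GH} holds in all our counterexamples, since each has a continuous divergence and a compact invariant set.

By Jensen's inequality, a kernel that contracts $c$ with coefficient $\alpha$ contracts $c^{1/p}$ with coefficient $\alpha^{1/p}$ for every $p\ge1$. So a kernel that does not contract a metric $d$ contracts none of the $p$-Wasserstein distances built on $d$.

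\section{Main Results}\label{sec:main}

\subsection{A Stepsize Threshold}
Let $\cS=[-5,5]$, and fix $\eta,L>0$ with $1/4\le\eta L<2$. Let $\mathcal F$ be the set of convex $f\in C^1(\cS)$ such that $f(0)=0$, $f'$ is $L$-Lipschitz, and
\[
|\eta f'(x)-x/4|\le 1/10\qquad\text{for all }x\in\cS.
\]
This is a compact metric space under the $C^1$ distance. Consider the recursion
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta f'(x_k)+\sigma_{k+1},
\end{equation}
where the $\sigma_k$ are independent uniform signs. It is SGD for the two summands $f(x)\pm x/\eta$, and it leaves $\cS$ invariant.

\begin{theorem}\label{thm:threshold}
\textup{[Proof in Subsection \ref{sub:threshold}]} The following hold for \eqref{eq:sgd}.

(i) For every strictly convex $f\in\mathcal F$ and every $\alpha\in(0,1)$, the operators surely contract a continuous divergence with coefficient $\alpha$.

(ii) If $\eta\le1/L$, then for every $f\in\mathcal F$ the kernel contracts a continuous metric with coefficient $0.99$.

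(iii) If $\eta>1/L$, then for all $f$ in a residual subset of $\mathcal F$, the function $f$ is strictly convex and the kernel contracts no continuous metric with any coefficient $\alpha<1$.
\end{theorem}

Since $\cS$ is compact, the continuous metrics are exactly those that generate its topology. No comparison with the Euclidean metric, and no compatibility with the order of the line, is assumed. Part (ii) is an instance of the splitting argument of Dubins and Freedman \cite{DF}; the substance of the theorem is part (iii). The objectives in (iii) have Lipschitz gradients but cannot be $C^2$ (Remark \ref{rem:scope}).

\subsection{Failure of Geometric Convergence}
With a continuum of summands and the stepsize $2/L$, we get an explicit example with a stronger conclusion.

\begin{theorem}\label{thm:reversible}
\textup{[Proof in Subsection \ref{sub:reversible}]} There are strictly convex functions $f_u:\R\to\R$, $u\in[0,1]$, with $2$-Lipschitz derivatives, whose average is $C^2$ and strongly convex, such that the recursion $x_{k+1}=x_k-f'_{U_k}(x_k)$, with independent uniform $U_k$, has the following properties.

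(i) For every $\alpha\in(0,1)$, the operators surely contract a continuous divergence on $\R$ with coefficient $\alpha$.

(ii) The chain lies in $[0,1]$ after one step. It is reversible for the uniform law $\vartheta$ on $[0,1]$, and it has no spectral gap in $L^2(\vartheta)$.

(iii) For every lsc metric $d$ on $[0,1]$ and every sequence $\mu_n\in\wp([0,1])$,
\[
\limsup_{n\to\infty}W_d(\Q^n_x,\mu_n)^{1/n}\ge1\qquad\text{for $\vartheta$-almost every }x.
\]
\end{theorem}

The choice $\mu_n=\Q^n_0$ shows that no power of $\Q$ contracts an lsc metric. The choice $\mu_n=\vartheta$ rules out geometric convergence, even with a constant and a rate that depend on the starting point.

\subsection{When a Metric Exists}

\begin{theorem}\label{thm:metrization}
\textup{[Proof in Subsection \ref{sub:metrization}]} Let a Feller kernel $\Q$ on $\cS$ contract a divergence $V$ with coefficient $\alpha$.

(i) If $V\ge d_0^p$ for some lsc metric $d_0$ and some $p\ge1$, then $\Q$ contracts an lsc metric with coefficient $\alpha^{1/p}$.

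(ii) If $\cS$ is totally disconnected, then $\Q$ contracts an lsc metric with coefficient $\alpha$.

(iii) If $\Q_{s^*}=\delta_{s^*}$ for some $s^*$, then $\Q$ contracts an lsc metric with coefficient $\alpha$.

\noindent In (i) and (ii), the metric is continuous if $V$ is. In contrast:

(iv) If $\cS$ contains an arc, then some reversible Feller kernel on $\cS$ contracts a continuous divergence with any prescribed coefficient and contracts no lsc metric.
\end{theorem}

The hypothesis of (iii) is the one used in \cite{GH} for variance reduced algorithms. A closed subset of $\R$ falls under exactly one of (ii) and (iv).

\section{Examples in Optimization}\label{sec:examples}

\subsection{SGD with Two Summands}\label{sub:two}
Put $\kappa=\eta L$. Through $g=\eta f'$, we identify $\mathcal F$ with the space $\cG$ of nondecreasing $\kappa$-Lipschitz functions $g$ on $\cS=[-5,5]$ that satisfy $|g(x)-x/4|\le1/10$, under the uniform distance. Set
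\[
T(x)=x-g(x),\qquad T_\sigma=T+\sigma,\qquad T_w=T_{w_n}\circ\dots\circ T_{w_1}
\]
for a sign $\sigma$ and a word $w=w_1\cdots w_n$ of signs, whose length we denote by $|w|$. These maps are $1$-Lipschitz because $\kappa<2$.

Let $I=[1/2,7/2]$. Every $g\in\cG$ satisfies
\begin{equation}\label{eq:I}
T(1/2)<1/2,\qquad T(7/2)>5/2,\qquad g\ge1/40\ \text{ on }I.
\end{equation}
For $t\in I$, let $\sigma(t)=1$ if $t\ge3/2$ and $\sigma(t)=-1$ otherwise, so that $t-\sigma(t)\in[1/2,5/2]$. Define a backward step by
\[
\beta(t)=\inf\{x\in I:T(x)>t-\sigma(t)\}.
\]
By \eqref{eq:I} and continuity,
\begin{equation}\label{eq:beta}
\beta(t)\in\inte I,\qquad T_{\sigma(t)}(\beta(t))=t.
\end{equation}

\begin{defn}
A function $g\in\cG$ is a \emph{staircase} if it is piecewise linear with finitely many pieces, each slope is either $0$ or greater than $1$, and the values on the flat pieces lie in $h\Z$ for one irrational $h>0$.
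\end{defn}

The next two lemmas drive Theorem \ref{thm:threshold}(iii). The first produces a short interval that many words leave fixed. The second shows that finitely many images of this interval cover $I$.

\begin{lemma}\label{lem:loops}
Let $1<\kappa<2$ and $\epsilon>0$. The staircases with the following property are dense in $\cG$. There are a nondegenerate compact interval $A\subset I$, an integer $N\ge1$, and a set $R$ of at least $2^Ne^{-\epsilon N}$ words of length $N$, such that $T_w$ is the identity on $A$ for every $w\in R$.
\end{lemma}

\begin{proof}
\emph{Step 1: a word that forgets the initial point.} Any element of $\cG$ can be approximated by a piecewise linear $g_1$ with rational vertices and slopes in $(0,\kappa)$, such that $\max|g_1(x)-x/4|<1/10$ and the slope is exactly $1$ on a nondegenerate interval $P\subset[1,2]$. To see this, first take a convex combination with $x/4$ to make all constraints strict. Then interpolate on a fine rational grid containing $1$, and perturb the values to rationals. Finally insert a very short piece of slope $1$ to the right of $1$.

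Let $\tilde T,\tilde T_w$ be the maps associated with $g_1$. The map $\tilde T$ has Lipschitz constant less than $1$, is constant on $P$, and preserves rationals. By \eqref{eq:beta}, the midpoint of $P$ lies in $\tilde T_w(\cS)$ for some word $w$ of each length. Hence $\tilde T_w(\cS)\subset P$ for some $w$. Appending the sign $+1$ gives a word $w^*$ for which $\tilde T_{w^*}$ is constant. Its value $x_0$ is rational and lies in $[1.65,2.6]\subset\inte I$.

\emph{Step 2: many loops with zero total noise.} Run the chain $X_n$ associated with $g_1$ from $x_0$, and put $\Sigma_n=\sigma_1+\dots+\sigma_n$. The chain is at $x_0$ whenever the signs have just spelled $w^*$. So its first return time $\theta$ has finite mean, and Wald's identity gives $\E\Sigma_\theta=0$. By the strong Markov property, the values of $\Sigma$ at successive returns form a random walk on $\Z$ with integrable steps of mean zero. Such a walk almost surely visits $0$ infinitely often \cite{CF}. Therefore
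\[
\sum_{N\ge1}\PP(X_N=x_0,\ \Sigma_N=0)=\infty,
\]
and some term is at least $e^{-\epsilon N}$. Fix this $N$, and let $R$ be the set of words that make up the event. If $x_0,x_1,\dots,x_N=x_0$ is the orbit along $w\in R$, then summing the recursion gives
\begin{equation}\label{eq:zero}
\sum_{l=0}^{N-1}g_1(x_l)=\sum_{l=1}^Nw_l=0.
\end{equation}
Let $E$ be the set of points on all these orbits. It is a finite set of rationals in $(-5,5)$.

\emph{Step 3: thickening the loops.} Take a fine rational grid that contains $E$ and $\pm5$. Let $g_2$ agree with $g_1$ on the grid. In each grid cell, let $g_2$ have slope $\kappa$ on a centered subinterval and slope $0$ on both sides of it. This is possible because the slopes of $g_1$ lie in $(0,\kappa)$. Choose $r>0$ so that $g_2$ is constant within distance $2r$ of each point of $E$, and so that $A=[x_0-r,x_0+r]\subset I$.

Put $g=\tau g_2$, where $\tau\in(1/\kappa,1)$ is irrational and $2N(1-\tau)\le r$. If the grid is fine enough and $\tau$ is close enough to $1$, then $g$ belongs to $\cG$ and is as close to $g_1$ as we wish. It is a staircase with $h=\tau/q$, where $q$ is a common denominator of the values of $g_1$ on the grid. Along the orbit of a word $w\in R$, the maps associated with $g$ satisfy
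\[
T_{w_{l+1}}(x_l+u)=x_{l+1}+u+(1-\tau)g_1(x_l)\qquad\text{for }|u|\le2r.
\]
Since $|g_1|\le2$, an offset that starts in $[-r,r]$ stays in $[-2r,2r]$ for $N$ steps. By \eqref{eq:zero}, it then returns to its initial value.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $g$ be a staircase and let $A\subset\cS$ be a nondegenerate compact interval. Then the sets $\inte T_w(A)$, over all finite words $w$, cover $I$.
\end{lemma}

\begin{proof}
Each slope of $T$ is either $1$ or negative. Fix $t\in I$. Just to the left of $\beta(t)$ we have $T\le t-\sigma(t)$, and at points arbitrarily close on the right we have $T>t-\sigma(t)$. So both one-sided slopes at $\beta(t)$ equal $1$. Thus $T$ is a translation near $\beta(t)$ and $g(\beta(t))\in h\Z$, which gives
\begin{equation}\label{eq:mod}
\beta(t)\equiv t-\sigma(t)\pmod h.
\end{equation}

We claim that \emph{every nonempty closed set $F\subset I$ with $\beta(F)\subset F$ has nonempty interior.} Take $t_0\in F$ and put $t_{l+1}=\beta(t_l)$. By \eqref{eq:beta}, $\sigma(t_l)=t_l-t_{l+1}+g(t_{l+1})$. Hence \eqref{eq:I} yields
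\[
\sum_{l=0}^{n-1}\sigma(t_l)\ge\frac n{40}-3.
\]
These partial sums move by $\pm1$ and tend to infinity, so they take every nonnegative integer value. By \eqref{eq:mod}, the image of $F$ in $\R/h\Z$ contains $t_0-m$ for every integer $m\ge0$. This image is compact and $h$ is irrational, so it is the whole circle. Finitely many translates of the closed set $F$ therefore cover $[0,h]$, and the claim follows.

Let $O=\bigcup_w\inte T_w(A)$ and let $M$ be its closure. Each $T_w(A)$ is a nondegenerate interval, since $T$ has no flat piece. So $M$ is also the closure of $\bigcup_wT_w(A)$, and $T_\sigma(M)\subset M$ for both signs. As the maps are $1$-Lipschitz, \eqref{eq:beta} gives
\[
\dist(t,M)\le\dist(\beta(t),M)\qquad\text{for }t\in I.
\]
The set of maximizers of $\dist(\cdot,M)$ on $I$ is thus $\beta$-invariant, and by the claim it contains an interval. A distance function on the line cannot equal a positive constant on an interval. Hence $I\subset M$.

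It follows that the closed set $F=I\setminus O$ has empty interior. If $\beta(t)\in O$ then $t\in O$, because $T_{\sigma(t)}$ is a translation near $\beta(t)$. So $\beta(F)\subset F$, and the claim forces $F=\emptyset$.
\end{proof}

\subsection{A Reversible Instance of SGD}\label{sub:walk}
We realize a reflected random walk by its quantile coupling. Let $B_i$ be independent Bernoulli variables with $\PP(B_i=1)=1/(i+1)$. Put $\zeta=\sum_{i\ge1}2^{-i}B_i$ and $\xi=\zeta-\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Every finite string of digits has positive probability, and every infinite string has probability at most $\prod_i i/(i+1)=0$. So $\xi$ is symmetric, has no atoms, and has support $[-1,1]$.

Write $\|z\|=\dist(z,2\Z)$, and let $\Q_x$ be the law of $\|x+\xi\|$ for $x\in\R$. Extend the law of $\xi$ to a $2$-periodic measure $\nu$ on $\R$. Let $G$ be the odd function with $G(s)=\nu([0,s])$ for $s\ge0$. It is continuous and strictly increasing, and $G(s+2)=G(s)+1$. For $t\in[0,1]$,
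\[
\Q_x([0,t])=\nu([-t-x,t-x])=G(t-x)+G(t+x).
\]
For $u\in[0,1]$, let $H_u(x)$ be the unique $t\in[0,1]$ at which this expression equals $u$. Then $H_u(x)$ is jointly continuous and $2$-periodic in $x$, and $H_U(x)$ has law $\Q_x$ when $U$ is uniform. Define
\[
f_u(x)=\int_0^x(y-H_u(y))\dd y,\qquad\text{so that}\qquad H_u(x)=x-f_u'(x).
\]

\begin{lemma}\label{lem:quantile}
For all $u$ and all $x\ne y$, we have $|H_u(x)-H_u(y)|<|x-y|$. Each $f_u$ is strictly convex with a $2$-Lipschitz derivative, and $f=\int_0^1f_u\dd u$ is $C^2$ and strongly convex.
\end{lemma}

\begin{proof}
Let $x<y$, $t=H_u(x)$, and $t'=H_u(y)$, so that
\[
G(t-x)+G(t+x)=G(t'-y)+G(t'+y).
\]
If $t'-t\ge y-x$, then $t'-y\ge t-x$ and $t'+y>t+x$, so the right side is larger. If $t-t'\ge y-x$, then $t'-y<t-x$ and $t'+y\le t+x$, so it is smaller. This proves the inequality, and the assertions about $f_u$ follow.

Next, $f'(x)=x-\E\|x+\xi\|$. Since $\xi$ has no atoms, we may differentiate under the expectation to get $f''(x)=2\PP(x+\xi\in(-1,0)+2\Z)$. This function is continuous, periodic, and positive.
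\end{proof}

\begin{lemma}\label{lem:spectrum}
The kernel $\Q$ is reversible for $\vartheta$. The functions $e_m(x)=\cos(\pi mx)$, $m\ge0$, form an orthogonal eigenbasis of $L^2(\vartheta)$ with eigenvalues $\lambda_m\in[0,1]$, and $\lambda_{2^k}\to1$.
\end{lemma}

\begin{proof}
We have $e_m(\|z\|)=e_m(z)$, and $\xi$ is symmetric. So $\Q e_m=\lambda_me_m$ with $\lambda_m=\E\cos(\pi m\xi)=|\E e^{\mathrm i\pi m\zeta}|^2$. The cosines span a dense subspace of $C([0,1])$. Hence $\vartheta$ is invariant and $\Q$ is self-adjoint on $L^2(\vartheta)$. Finally, $2^k\zeta$ differs by an even integer from $\sum_{i\ge k}2^{k-i}B_i$, whose mean is at most $2/(k+1)$. Thus $|1-\E e^{\mathrm i\pi2^k\zeta}|\le2\pi/(k+1)$.
\end{proof}

\section{Functional Properties of Divergences and Metrics}\label{sec:functional}

\subsection{Constructing Divergences and Metrics}
The first lemma uses the classical solution of Schr\"oder's equation on a fundamental interval.

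\begin{lemma}\label{lem:gauge}
Let $\mathcal T$ be a family of self-maps of a closed interval, possibly unbounded. Suppose that
\[
\omega(r)=\sup\{|Fx-Fy|:F\in\mathcal T,\ |x-y|\le r\}<r\qquad\text{for all }r>0.
\]
Then for each $\alpha\in(0,1)$ there is an increasing homeomorphism $\phi$ of $[0,\infty)$ such that the divergence $V(x,y)=\phi(|x-y|)$ satisfies $V(Fx,Fy)\le\alpha V(x,y)$ for all $F\in\mathcal T$.
\end{lemma}

\begin{proof}
The function $\omega$ is nondecreasing and subadditive with $\omega(r)\le r$, so it is continuous. Hence $\psi(r)=(r+\omega(r))/2$ is an increasing homeomorphism of $[0,\infty)$ with $\omega(r)\le\psi(r)<r$ for $r>0$. The iterates $\psi^n(1)$, $n\in\Z$, decrease from $\infty$ to $0$. Let $\phi$ be the increasing affine map of $[\psi(1),1]$ onto $[\alpha,1]$, extended by $\phi\circ\psi=\alpha\phi$ and $\phi(0)=0$. Then $\phi\circ\omega\le\alpha\phi$.
\end{proof}

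The second lemma is a semicontinuous form of the path coupling idea of Bubley and Dyer \cite{BD}.

\begin{lemma}\label{lem:envelope}
Let a Feller kernel $\Q$ contract a divergence $V$ with coefficient $\alpha$. Let $V^\flat$ be the supremum of all lsc pseudometrics bounded above by $V$. Then $V^\flat$ is an lsc pseudometric, and $\Q$ contracts it with coefficient $\alpha$. If $V$ is continuous, so is $V^\flat$.
\end{lemma}

\begin{proof}
Suprema preserve lower semicontinuity and the triangle inequality. The function $(s,s')\mapsto\alpha^{-1}W_{V^\flat}(\Q_s,\Q_{s'})$ is at most $V$. It is a pseudometric, and it is lsc because $\Q$ is Feller. So it is at most $V^\flat$. The last assertion follows from $|V^\flat(s,t)-V^\flat(s',t')|\le V(s,s')+V(t,t')$.
\end{proof}

\subsection{Averages of a Metric}
For a general metric on an interval, the distance between two points does not control the distances between intermediate points. We therefore use integrals. For a continuous metric $d$ on $[-5,5]$ and a subinterval $J$, put
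\[
\bar d(J)=\int_J\int_Jd(x,y)\dd x\dd y.
\]

\begin{lemma}\label{lem:average}
(i) If $F$ is a $1$-Lipschitz self-map of $[-5,5]$, $A$ is a compact subinterval, and $J\subset F(A)$, then $\bar d(J)\le\int_A\int_Ad(Fx,Fy)\dd x\dd y$.

(ii) If open subintervals $J_1,\dots,J_q$ cover $I$, then $\bar d(I)\le C\max_i\bar d(J_i)$, where $C$ depends on the intervals but not on $d$.
\end{lemma}

\begin{proof}
(i) A $1$-Lipschitz map does not increase Lebesgue measure. Each Borel set $Z\subset J$ equals $F(A\cap F^{-1}Z)$. So the image under $F$ of Lebesgue measure on $A$ dominates Lebesgue measure on $J$. Apply this in each variable.

(ii) Let $m(J,J')$ be the mean of $d$ over $J\times J'$. It satisfies the triangle inequality in its two arguments. If $Z=J_i\cap J_l$ is nonempty, then
\[
m(J_i,J_l)\le m(J_i,Z)+m(Z,J_l)\le\frac{\bar d(J_i)}{|J_i||Z|}+\frac{\bar d(J_l)}{|J_l||Z|}.
\]
Discard the intervals that miss $I$. Any two of the others are joined by a chain of overlapping ones, so every $m(J_i,J_l)$ is at most a constant times $\max_i\bar d(J_i)$. Finally, $\bar d(I)\le\sum_{i,l}|J_i||J_l|\,m(J_i,J_l)$.
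\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Theorem \ref{thm:threshold}}\label{sub:threshold}
We use the notation of Subsection \ref{sub:two}.

(i) If $g$ is strictly increasing, the difference quotients of $T$ lie in $[1-\kappa,1)\subset(-1,1)$. By compactness, the supremum defining $\omega(r)$ for $\{T_{1},T_{-1}\}$ is attained. So $\omega(r)<r$, and Lemma \ref{lem:gauge} applies.

\smallskip
(ii) If $\kappa\le1$, both maps are nondecreasing. From $T_1(x)\ge\frac34x+\frac9{10}$ we get $T_1^4\ge3.6-8.6\,(3/4)^4>0$ on $\cS$. Likewise $T_{-1}^4<0$. Drive two runs $X_n,Y_n$ from $x,y$ with the same signs. Let $\Delta_n$ be the supremum, over initial segments $H$ of $\cS$, of the probability that exactly one of $X_n,Y_n$ lies in $H$.

Preimages of initial segments are initial segments. Also, for each $H$, either $T_{-1}^4(\cS)\subset H$ or $T_1^4(\cS)\cap H=\emptyset$. Conditioning on the last four signs gives $\Delta_{n+4}\le\frac{15}{16}\Delta_n$. Integrating over the endpoint of $H$, we obtain $\E|X_n-Y_n|\le10\,(15/16)^{\lfloor n/4\rfloor}$. Since $0.99^4>15/16$, the usual adapted metric (compare \cite{GS})
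\begin{equation}\label{eq:adapted}
d(x,y)=\sum_{n\ge0}\alpha^{-n}\,\E|X_n-Y_n|,\qquad\alpha=0.99,
\end{equation}
converges uniformly. It is a continuous metric, and $\E\,d(T_\sigma x,T_\sigma y)=\alpha\,(d(x,y)-|x-y|)$.

\smallskip
(iii) For $g\in\cG$, a continuous metric $d$, and $r>0$, define
\[
D_n(g,d,r)=\sup\Big\{2^{-n}\sum_{|w|=n}d(T_wx,T_wy):x,y\in I,\ |x-y|\le r\Big\}.
\]
For $j\ge1$, let $\mathcal U_j$ be the interior in $\cG$ of the set of $g$ such that
\begin{equation}\label{eq:certificate}
\bar d(I)\le\sup_{n\ge j}\,e^{n/j}D_n(g,d,1/j)\qquad\text{for every continuous metric }d.
\end{equation}
This single condition handles all metrics at once.

\emph{The set $\mathcal U_j$ is dense.} Let $g,A,N,R$ be as in Lemma \ref{lem:loops} with $\epsilon=1/(2j)$. It suffices to show that $g\in\mathcal U_j$. Shrink $A$ so that $|A|\le1/j$. By Lemma \ref{lem:cover} and compactness, there are words $v_1,\dots,v_q$ and open intervals $J_1,\dots,J_q$ covering $I$, with $\overline{J_i}\subset\inte T_{v_i}(A)$. Let $C$ be the constant of Lemma \ref{lem:average}(ii), and put $\ell=\max_i|v_i|$. Choose $m$ so large that $n=mN$ satisfies
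\[
n\ge j,\qquad C\,2^\ell\le e^{n/(2j)}.
\]

Let $R^m$ be the set of concatenations of $m$ words from $R$. It has at least $2^ne^{-n/(2j)}$ elements. For $w\in R^m$ we have $T_{wv_i}=T_{v_i}$ on $A$, so this map takes values on $A$ strictly on both sides of $\overline{J_i}$. These are finitely many strict inequalities, and they persist for all $g'$ in a neighborhood of $g$. By the intermediate value theorem, the maps $T'$ associated with any such $g'$ satisfy
\[
J_i\subset T'_{wv_i}(A)\qquad\text{for all }w\in R^m\text{ and all }i.
\]
Now let $d$ be any continuous metric. Apply Lemma \ref{lem:average}(i) to each of these inclusions, sum over $w\in R^m$, and use $|A|\le1/j\le1$. This gives
\[
2^ne^{-n/(2j)}\,\bar d(J_i)\le2^{n+|v_i|}D_{n+|v_i|}(g',d,1/j).
\]
By Lemma \ref{lem:average}(ii) and the choice of $n$,
\[
\bar d(I)\le e^{n/j}\max_iD_{n+|v_i|}(g',d,1/j).
\]
So $g'$ satisfies \eqref{eq:certificate}, and $g\in\mathcal U_j$.

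\emph{No $g\in\bigcap_j\mathcal U_j$ admits a contracted continuous metric.} Suppose that the kernel contracts $d$ with coefficient $\alpha<1$. Let $\gamma=\min\{d(a,b):|a-b|\ge1\}>0$. Choose $r\in(0,1]$ such that $d(a,b)\le\gamma$ whenever $|a-b|\le r$. If $|x-y|\le r$, then
\[
|T_\sigma x-T_\sigma y|\le r,\qquad|T_\sigma x-T_{-\sigma}y|\ge2-r\ge1.
\]
So matching equal signs costs at most $\gamma$, and matching opposite signs costs at least $\gamma$. The synchronous coupling is therefore optimal, and
\[
\tfrac12\sum_\sigma d(T_\sigma x,T_\sigma y)=W_d(\Q_x,\Q_y)\le\alpha\,d(x,y).
\]
The image pairs are again within distance $r$. Iteration gives $D_n(g,d,r)\le\alpha^n\max d$. For large $j$ we have $1/j\le r$ and $\alpha e^{1/j}<1$, so \eqref{eq:certificate} yields $\bar d(I)\le e\,\alpha^j\max d$. Letting $j\to\infty$ gives $\bar d(I)=0$, which is impossible for a metric.

Finally, for rationals $a<b$ in $\cS$, the set $\{g:g(a)<g(b)\}$ is open. It is dense, by taking convex combinations with $x/4$. Intersecting these sets with all the $\mathcal U_j$ gives the required residual set.\qed

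\begin{rem}\label{rem:scope}
(a) If $f\in\mathcal F$ is strictly convex and $C^2$, then a contracted continuous metric exists for every $\eta<2/L$. Indeed, $\max_J|T'|<1$ on some nondegenerate compact interval $J\subset I$. By (i) and \eqref{eq:beta}, some word maps $\cS$ into $J$. Hence some $T_w$ has Lipschitz constant less than $1$, and \eqref{eq:adapted} converges uniformly for $\alpha$ close to $1$.

(b) The proof of (iii) uses contraction only along orbits that start in $I$. By \eqref{eq:beta}, $I$ lies in the attractor $\bigcap_n\bigcup_{|w|=n}T_w(\cS)$. A compatible metric on this compact set extends to one on $\cS$, by Hausdorff's extension theorem. So (iii) also holds for metrics defined only on the attractor, which is the setting of \cite{Kameyama}.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:reversible}}\label{sub:reversible}
Take the functions $f_u$ of Subsection \ref{sub:walk}. By joint continuity and periodicity, the supremum defining $\omega(r)$ for the family $\{H_u\}$ is attained. Lemmas \ref{lem:quantile} and \ref{lem:gauge} give the convexity assertions and (i). Lemma \ref{lem:spectrum} gives (ii).

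For (iii), we localize the known passage from Wasserstein convergence to a spectral gap \cite{Ollivier,HSV}. Suppose that (iii) fails. The functions $x\mapsto W_d(\Q^n_x,\mu_n)$ are lsc. So there are a Borel set $A\subset[0,1]$ of positive measure, $\alpha\in(0,1)$, and $n_0$ such that
\[
W_d(\Q^n_x,\mu_n)\le\alpha^n\qquad\text{for all }x\in A,\ n\ge n_0.
\]
Choose $m\ge1$ with $\lambda_m>\alpha$. Put $\psi=1_A\,(e_m-c)$, where $c$ is the mean of $e_m$ on $A$. Then $\psi$ has mean zero. The level sets of $e_m$ are finite, so $\langle\psi,e_m\rangle>0$ in $L^2(\vartheta)$.

Let $\varphi$ be bounded, Borel, and Lipschitz for $d$. Then $\Q^n\varphi-\int\varphi\dd\mu_n=O(\alpha^n)$ uniformly on $A$, and hence $\langle\psi,\Q^n\varphi\rangle=O(\alpha^n)$. Let $\Pi_\lambda$ be the projection onto the eigenspace of $\lambda$, and put $a_\lambda=\langle\Pi_\lambda\psi,\varphi\rangle$. By the Cauchy--Schwarz inequality, $\sum_\lambda|a_\lambda|<\infty$. For complex $z$ with $|z|>1$,
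\[
\Phi(z):=\sum_\lambda\frac{a_\lambda}{z-\lambda}=\sum_{n\ge0}\langle\psi,\Q^n\varphi\rangle\,z^{-n-1}.
\]
The left side is holomorphic in the upper half-plane, and the right side is holomorphic for $|z|>\alpha$. They therefore agree on the connected set $\{|z|>\alpha,\ \operatorname{Im}z>0\}$. So $\Phi(\lambda_m+\mathrm i\epsilon)$ stays bounded as $\epsilon\downarrow0$, and dominated convergence gives
\[
\langle\Pi_{\lambda_m}\psi,\varphi\rangle=\lim_{\epsilon\downarrow0}\mathrm i\epsilon\,\Phi(\lambda_m+\mathrm i\epsilon)=0.
\]

Such functions $\varphi$ form a dense subspace of $L^2(\vartheta)$. Indeed, for a nonempty compact set $K$, the function $d(x,K)=\min_{y\in K}d(x,y)$ is lsc, is $1$-Lipschitz for $d$, and vanishes exactly on $K$. Thus $(1-k\,d(\cdot,K))_+$ decreases to $1_K$ as $k\to\infty$. We conclude that $\Pi_{\lambda_m}\psi=0$, which contradicts $\langle\psi,e_m\rangle>0$.\qed

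\subsubsection{Proof of Theorem \ref{thm:metrization}}\label{sub:metrization}
(i) The kernel contracts the divergence $V^{1/p}$ with coefficient $\alpha^{1/p}$. Apply Lemma \ref{lem:envelope}. The pseudometric $(V^{1/p})^\flat$ dominates $d_0$, so it is a metric.

(ii) Let $s\ne s'$. Since $\cS$ is locally compact and totally disconnected, some compact open set $U$ contains $s$ but not $s'$. By inf-compactness, $V\ge1$ on $U\times(\cS\setminus\mathcal L)$ for some compact $\mathcal L$. On the compact set $U\times(\mathcal L\setminus U)$, the function $V$ is lsc and positive. Hence $V\ge c>0$ on $U\times(\cS\setminus U)$. The continuous pseudometric $c\,|1_U(x)-1_U(y)|$ lies below $V$, so $V^\flat(s,s')\ge c$. Thus $V^\flat$ is a metric, and Lemma \ref{lem:envelope} applies.

(iii) Put $v(s)=V(s,s^*)$. Then $\int v\dd\Q_s=W_V(\Q_s,\Q_{s^*})\le\alpha\,v(s)$. Following \cite{HM}, let $d(s,s')=1_{\{s\ne s'\}}(v(s)+v(s'))$. This is an lsc metric. For $s\ne s'$, every coupling of $\Q_s$ and $\Q_{s'}$ costs at most $\alpha\,d(s,s')$.

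(iv) Let $\iota:[0,1]\to\cS$ be an embedding with image $\Gamma$. By Tietze's theorem, $\iota^{-1}$ extends to a continuous map $\chi:\cS\to[0,1]$. Consider the random operator $\iota\circ H_U\circ\chi$. Its kernel is Feller and is reversible for the image of $\vartheta$ under $\iota$. Given $\alpha$, take $\phi$ from Lemma \ref{lem:gauge} for the family $\{H_u\}$, and set
\[
V(s,s')=\phi(|\chi(s)-\chi(s')|)+\rho(s,s')\big(\rho(s,\Gamma)+\rho(s',\Gamma)\big).
\]
This function is continuous and symmetric and vanishes only on the diagonal. It is inf-compact because closed balls are compact. The operator takes values in $\Gamma$, where the second term vanishes, so it surely contracts $V$ with coefficient $\alpha$. A contracted lsc metric on $\cS$ would pull back under $\iota$ to one on $[0,1]$, contrary to Theorem \ref{thm:reversible}(iii).\qed

\section{Discussions and Open Problems}\label{sec:open}

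The framework of \cite{GH} is strictly more general than contraction in Wasserstein metrics, and the difference appears in one-dimensional convex optimization. Theorem \ref{thm:metrization} shows what the difference requires for a Feller chain: no absorbing state, a state space with a nontrivial connected subset, and a divergence that dominates no power of an lsc metric.

The generality has a price. In our examples the contraction coefficient can be made arbitrarily small without changing the algorithm, simply by flattening the divergence near the diagonal. A rate in a Wasserstein divergence thus measures the speed of an algorithm only together with a lower bound on the divergence. Three questions remain unanswered here.

\begin{open}
Theorem \ref{thm:threshold}(iii) excludes continuous metrics. Does a typical objective in that theorem also exclude all lsc metrics, as the example of Theorem \ref{thm:reversible} does?
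\end{open}

\begin{open}
The positive result for $\eta\le1/L$ uses the order of the line. In higher dimension, does SGD with finitely many strictly convex $L$-smooth summands and $\eta\le1/L$ always contract a continuous metric on a compact invariant set?
\end{open}

\begin{open}
Parts (ii) and (iv) of Theorem \ref{thm:metrization} leave out spaces that contain a nondegenerate continuum but no arc, such as the pseudo-arc. Does every such space carry a Feller kernel that contracts a divergence but no lsc metric?
\end{open}

\begin{thebibliography}{99}\small

\bibitem{Banakh} T. Banakh, W. Kubi\'s, N. Novosad, M. Nowak, and F. Strobin, \emph{Contractive function systems, their attractors and metrization}, Topol. Methods Nonlinear Anal., 46 (2015). arXiv:1405.6289.

\bibitem{BD} R. Bubley and M. Dyer, \emph{Path coupling: a technique for proving rapid mixing in Markov chains}, in Proc. 38th IEEE Symposium on Foundations of Computer Science, 1997.

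\bibitem{CF} K. L. Chung and W. H. J. Fuchs, \emph{On the distribution of values of sums of random variables}, Mem. Amer. Math. Soc., 6 (1951).

\bibitem{DM} F. S. De Blasi and J. Myjak, \emph{Sur la convergence des approximations successives pour les contractions non lin\'eaires dans un espace de Banach}, C. R. Acad. Sci. Paris, 283 (1976).

\bibitem{DDB} A. Dieuleveut, A. Durmus, and F. Bach, \emph{Bridging the gap between constant step size stochastic gradient descent and Markov chains}, Ann. Statist., 48 (2020).

\bibitem{DF} L. E. Dubins and D. A. Freedman, \emph{Invariant probabilities for certain Markov processes}, Ann. Math. Statist., 37 (1966).

\bibitem{EM} A. Eberle and M. B. Majka, \emph{Quantitative contraction rates for Markov chains on general state spaces}, Electron. J. Probab., 24 (2019).

\bibitem{GS} K. Gelfert and G. R. Salcedo, \emph{Contracting on average iterated function systems by metric change}, arXiv:2112.06819.

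\bibitem{GH} A. Gupta and W. B. Haskell, \emph{Convergence of recursive stochastic algorithms using Wasserstein divergence}, SIAM J. Math. Data Sci., 3 (2021).

\bibitem{HM} M. Hairer and J. C. Mattingly, \emph{Yet another look at Harris' ergodic theorem for Markov chains}, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011.

\bibitem{HMS} M. Hairer, J. C. Mattingly, and M. Scheutzow, \emph{Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations}, Probab. Theory Related Fields, 149 (2011).

\bibitem{HSV} M. Hairer, A. M. Stuart, and S. J. Vollmer, \emph{Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions}, Ann. Appl. Probab., 24 (2014).

\bibitem{Janos} L. Janos, \emph{A converse of Banach's contraction theorem}, Proc. Amer. Math. Soc., 18 (1967).

\bibitem{Kameyama} A. Kameyama, \emph{Distances on topological self-similar sets and the kneading determinants}, J. Math. Kyoto Univ., 40 (2000).

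\bibitem{Meyers} P. R. Meyers, \emph{A converse to Banach's contraction theorem}, J. Res. Nat. Bur. Standards Sect. B, 71B (1967).

\bibitem{Ollivier} Y. Ollivier, \emph{Ricci curvature of Markov chains on metric spaces}, J. Funct. Anal., 256 (2009).

\bibitem{QBG} Y. Qu, J. Blanchet, and P. Glynn, \emph{Computable bounds on convergence of Markov chains in Wasserstein distance via contractive drift}, Ann. Appl. Probab., 35 (2025).

\bibitem{RZ} S. Reich and A. J. Zaslavski, \emph{The set of noncontractive mappings is $\sigma$-porous in the space of all nonexpansive mappings}, C. R. Acad. Sci. Paris S\'er. I Math., 333 (2001).

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{ZMM} J. Zhang, C. Mao, and D. Mukherjee, \emph{Scaling limits of constant-stepsize SGD at flat minima}, arXiv:2607.16384.

\end{thebibliography}
\end{document}
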